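# From lim inf to lim: conditions for the convergence of the scaled BFGS method with two parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's scaled BFGS method with parameters $\delta_k$ and $\gamma_k$ is studied under the Wolfe line search, for continuously differentiable, possibly nonconvex functions with a bounded level set. Its known convergence proof gives $\liminf\|g_k\|=0$ for the gradients $g_k$, provided that $\gamma_k$ is bounded away from zero and the products of consecutive $\delta_k$ are bounded above and away from zero. We prove that the same hypotheses give $\lim\|g_k\|=0$, so that every cluster point is stationary. The bound on $\gamma_k$ can be relaxed to $\|y_k\|\le M(y_k^Ts_k)^a$ for some $a>0$, where $s_k$ is the step and $y_k$ is the change in the gradient. Under this condition no hypothesis on $\delta_k$ is needed if the function is real analytic, or if any positive multiple of $\|y_k\|\|g_k\|$ is added to the denominator of $\gamma_k$. For real analytic functions we give a rule for choosing Wolfe steps under which the condition always holds. We also find the exact threshold for the weaker conclusion: a nonincreasing lower bound $\gamma_k\ge m_k$, valid for large $k$, guarantees $\liminf\|g_k\|=0$ in the $C^1$ class above if and only if $\sum m_k=\infty$.

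**Keywords:** Unconstrained optimization · Scaled BFGS method · Nonconvex functions · Global convergence · Wolfe line search

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A quasi-Newton method keeps a positive definite matrix $B_k$ and sets $x_{k+1}=x_k+\alpha_kd_k$, where $d_k=-B_k^{-1}g_k$. Throughout, the stepsize satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\sigma g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\rho\,g_k^Ts_k,\qquad 0<\sigma<\rho<1. \tag{1.2}$$

The convergence theory of the BFGS method begins with Powell [15]. He used the trace and the determinant of $B_k$ to derive

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

from a bound on $\|y_k\|^2/y_k^Ts_k$, which holds for convex functions with a Lipschitz gradient. Byrd and Nocedal [3] combined the trace and the determinant into one potential. With it, Ding, Jin, Yang and Zhou [7] recently proved $\min_{i<k}\|g_i\|=O(k^{-1/2})$ for smooth convex functions. Without convexity the method can fail, as shown by Powell [16], Dai [5], Mascarenhas [13] and, for all Wolfe constants, Diao [6]. Li and Fukushima [10] recovered (1.3) for nonconvex functions by modifying $y_k$.

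For a nonconvex function, (1.3) does not exclude nonstationary cluster points. The desirable conclusion is

$$\lim_{k\to\infty}\|g_k\|=0. \tag{1.4}$$

Mannel [12] discusses this gap. He proves (1.4) for a limited memory method that sets aside pairs $(s_i,y_i)$ so as to bound both the matrix and its inverse in terms of $\|g_k\|$. For two variables and steps to the first local minimizer along each line, see Powell [18]. We know of no proof of (1.4) from a condition of Powell's type for a full BFGS update that uses every pair and has no safeguard on its smallest eigenvalue.

Scaling the terms of the update goes back to Oren and Luenberger [14]. Cheng and Li [4] and Andrei [2] scaled the last term by a factor $\gamma_k$. In [1] Andrei also scaled the first two terms by a factor $\delta_k$ that keeps the trace equal to $n$. His main result [1, Theorem 5.1] is (1.3), without convexity, for a function with a bounded level set. The proof needs

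$$\gamma_k\ge m>0,\qquad 0<\underline\delta\le\delta_j\delta_{j+1}\cdots\delta_k\le\overline\delta\quad(j\le k). \tag{1.5}$$

The first inequality is assumed in [1, Proposition 5.3]. The others are inferred in [1, Proposition 5.1] from the closeness of each factor to 1. This does not bound the products, so we regard them as hypotheses too.

In this paper we prove that (1.5) implies (1.4). More generally, we replace the bound on $\gamma_k$ by the condition

$$\|y_k\|\le M(y_k^Ts_k)^a\quad\text{for all }k,\qquad M>0,\quad 0<a\le\tfrac12, \tag{H}$$

which is Powell's condition when $a=1/2$. Under (H), Theorem 5.2 gives (1.4) in each of three cases: the products of the $\delta_k$ are bounded away from zero; $\gamma_k$ is slightly modified; or a Łojasiewicz inequality holds. For a real analytic function with a bounded level set, a suitable choice of Wolfe steps then gives (1.4) for Andrei's unchanged update, with no assumption on the generated sequence.

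The obstacle is that $\det B_k$ may become arbitrarily small while the gradient is small. The classical argument then says nothing about a later stretch of iterations with large gradients. We use instead a regularized determinant of $B_k$ on the hyperplane orthogonal to $g_k$. Its range does not depend on the past, and it is nearly monotone along the iterations.

Section 2 states the method. Section 3 discusses the parameters and the stepsize. Section 4 proves two determinant inequalities, and Section 5 contains the convergence analysis. Section 6 shows that our threshold for (1.3) is exact, and that (1.3) can fail for a $C^\infty$ function when nothing is assumed about $\gamma_k$.

## 2. The scaled BFGS method with two parameters

We assume throughout that $n\ge2$, that $f\in C^1(R^n)$, and that $S=\{x:f(x)\le f(x_0)\}$ is bounded. Let $D$ be the diameter of $S$ and $G=\max_S\|\nabla f\|$. The update of [1] is

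$$B_{k+1}=\delta_k\tilde B_k+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad \tilde B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}, \tag{2.1}$$

where, for a number $\beta_k\ge0$ specified in Section 3,

$$\gamma_k=\min\Big\{\frac{y_k^Ts_k}{\|y_k\|^2+\beta_k},1\Big\},\qquad \delta_k=\frac{n-\gamma_k\|y_k\|^2/y_k^Ts_k}{n-q_k},\qquad q_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}. \tag{2.2}$$

---

**Algorithm DSBFGS**

1. Given $x_0$, set $B_0=I$ and $k=0$.
2. If $g_k=0$, stop. Otherwise set $d_k=-B_k^{-1}g_k$.
3. Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.2).
4. Form $B_{k+1}$ by (2.1) and (2.2), increase $k$ by one and return to step 2.

---

We consider only infinite runs, so $g_k\ne0$ for all $k$. Put $\Delta_k=f_k-\lim_if_i>0$ and

$$t_k=-g_k^Ts_k,\qquad \tau_k=y_k^Ts_k,\qquad r_k=\frac{\tau_k}{t_k},\qquad w_k=\frac{\tau_k}{\gamma_k}=\max\{\|y_k\|^2+\beta_k,\ \tau_k\}.$$

The last term of (2.1) is then $y_ky_k^T/w_k$. The Wolfe conditions give

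$$r_k\ge1-\rho,\qquad \sum_{i\ge k}t_i\le\Delta_k/\sigma. \tag{2.3}$$

**Proposition 2.1.** *For every $k$, the matrix $B_k$ is positive definite and has trace $n$. Moreover,*

$$\delta_k\ge\frac{n-1}{n-q_k},\qquad (n-1)\log\frac1{\delta_k}\le\frac{\|y_k\|^2}{w_k}\le1. \tag{2.4}$$

*Proof* Suppose that $B_k$ is positive definite with trace $n$. Then $\tilde B_k$ is positive semidefinite and its kernel is spanned by $s_k$. Since $n\ge2$, its trace $n-q_k$ is positive. With $\omega=\|y_k\|^2/w_k\le1$ we have $\delta_k=(n-\omega)/(n-q_k)>0$. Hence $B_{k+1}$ has trace $n$, and it is positive definite because $y_k^Ts_k>0$. Finally, $\log(1/\delta_k)\le\log(n/(n-\omega))\le\omega/(n-1)$. ■

## 3. Selection of the parameters and of the stepsize

1) *The parameter $\beta_k$.* We fix a constant $\kappa\ge0$ and take

$$\beta_k=|s_k^Tg_{k+1}|+\kappa\|y_k\|\|g_k\|. \tag{3.1}$$

The choice $\kappa=0$ gives exactly the algorithm of [1, Theorem 5.1]. All results below allow any $\kappa\ge0$ unless stated otherwise. Since $s_k^Tg_{k+1}=\tau_k-t_k$ and $t_k\le\tau_k/(1-\rho)$,

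$$\|y_k\|^2\le w_k\le\|y_k\|^2+\kappa\|y_k\|\|g_k\|+\frac{\tau_k}{1-\rho}. \tag{3.2}$$

If $\gamma_k\ge m$, then $\|y_k\|^2\le\tau_k/m$. Thus (1.5) implies (H) with $a=1/2$. As $\tau_k\le2GD$, the restriction $a\le1/2$ in (H) is no loss of generality.

2) *The stepsize.* Arbitrary Wolfe steps are allowed, except where the following rule is named. Let $\phi(\alpha)=f(x_k+\alpha d_k)$. Let $\bar\alpha$ be the largest number such that $\phi(\alpha)\le\phi(0)+\sigma\alpha\phi'(0)$ on all of $[0,\bar\alpha]$. For a fixed $\vartheta\in(0,1]$, the rule accepts any Wolfe step satisfying

$$\alpha_k\le\bar\alpha,\qquad \phi'(\alpha_k)-\phi'(0)\ge\vartheta\max_{0\le\alpha\le\bar\alpha}\big(\phi'(\alpha)-\phi'(0)\big). \tag{3.3}$$

Such steps always exist. Indeed, $0<\bar\alpha<\infty$ and $\phi(\bar\alpha)=\phi(0)+\sigma\bar\alpha\phi'(0)$. By the mean value theorem, the maximum of $\phi'$ on $[0,\bar\alpha]$ is at least $\sigma\phi'(0)>\rho\phi'(0)$, so any maximizer is acceptable. When $\phi$ is a strictly convex quadratic and $\sigma,\vartheta\le1/2$, the exact minimizer is acceptable too.

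**Proposition 3.1.** *If $f$ is real analytic and the steps satisfy (3.3), then (H) holds with $a=1/p$ for some integer $p\ge2$. If $f$ is a polynomial, $p$ may be taken to be its degree.*

*Proof* Let $x\in S$ and $\|d\|=1$. Since $S$ contains no line, the analytic function $\alpha\mapsto f(x+\alpha d)$ is not constant, so one of its derivatives at 0 is nonzero. By compactness there is $p\ge2$ such that the largest modulus among its first $p$ derivatives at 0 is bounded away from zero, uniformly in $(x,d)$. For a polynomial its degree serves as $p$.

By the equivalence of norms on polynomials of degree at most $p$, the Taylor polynomial of degree $p$ of $f(x+\alpha d)-f(x)$ has maximum modulus at least a constant times $\ell^p$ on $[0,\ell]$, for $\ell\le1$. The remainder is uniformly $O(\ell^{p+1})$. Hence there is $c>0$ with

$$\max_{0\le\alpha\le\ell}|f(x+\alpha d)-f(x)|\ge c\,\ell^p \tag{3.4}$$

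for all small $\ell$. The left side is nondecreasing in $\ell$, so after reducing $c$ this holds for all $\ell\le D$.

Now rescale $d_k$ to unit length, so that $\|s_k\|=\alpha_k\le\bar\alpha\le D$. Let $\Omega$ be the maximum in (3.3). Then $\Omega\ge(1-\sigma)|\phi'(0)|$ and $\phi'\le\Omega$ on $[0,\bar\alpha]$. For $\alpha$ in this interval,

$$0\le\phi(0)-\phi(\alpha)=\sigma\bar\alpha|\phi'(0)|+\phi(\bar\alpha)-\phi(\alpha)\le\frac{\bar\alpha\,\Omega}{1-\sigma}.$$

By (3.4), $\Omega\ge(1-\sigma)c\,\bar\alpha^{p-1}$. Therefore $\tau_k\ge\vartheta\alpha_k\Omega\ge\vartheta(1-\sigma)c\|s_k\|^p$. Since $\nabla f$ is Lipschitz on $S$, (H) follows. ■

## 4. Analysis of the scaled BFGS update

Both inequalities of this section involve the quantity

$$\xi_k=\frac{w_k}{r_k^2\|g_k\|^2}.$$

The first is a form of the determinant estimate of Powell [15]. Here the normalization of the trace removes all dependence on $n$ and on $\delta_k$.

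**Proposition 4.1.** *For every $k$,*

$$\frac{\det B_k}{\xi_k}\le\det B_{k+1}\le1. \tag{4.1}$$

*In particular, $\prod_{i<k}\xi_i\ge1/\det B_k\ge1$.*

*Proof* The upper bound is the arithmetic–geometric mean inequality for the eigenvalues. From $B_ks_k=-\alpha_kg_k$ we get $s_k^TB_ks_k=q_kt_k^2/\|g_k\|^2$. The determinant formula for a rank two update [1, (5.7)] gives

$$\frac{\det B_{k+1}}{\det B_k}=\delta_k^{n-1}\frac{\gamma_k\tau_k}{s_k^TB_ks_k}=\frac{\delta_k^{n-1}}{q_k\,\xi_k}.$$

The mean inequality also gives $q_k\big((n-q_k)/(n-1)\big)^{n-1}\le1$. Hence $\delta_k^{n-1}\ge q_k$ by (2.4). ■

Let the columns of $Z_k\in R^{n\times(n-1)}$ be an orthonormal basis of the hyperplane orthogonal to $g_k$. For $\mu>0$ define

$$P_k(\mu)=\det\big(I+\mu^{-1}Z_k^TB_kZ_k\big).$$

However ill-conditioned $B_k$ may be,

$$1\le P_k(\mu)\le(1+n/\mu)^{n-1}. \tag{4.2}$$

The next proposition bounds the possible decrease of this quantity in one iteration, and gives a condition for a large increase.

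**Proposition 4.2.** *Let $\mu>0$ and $0<\mu'\le\min\{1,\delta_k\mu\}$. Then*

$$\frac{P_{k+1}(\mu')}{P_k(\mu)}\ge\Big(1+\frac{(n+1)w_k}{\|g_k\|^2}\Big)^{-1}. \tag{4.3}$$

*If $\xi_k\le1/4$, then also*

$$\frac{P_{k+1}(\mu')}{P_k(\mu)}\ge\frac{\|g_k\|^2}{8\|g_{k+1}\|^2}\Big((n+1)\xi_k+\frac{\mu'w_k\|s_k\|^2}{\tau_k^2}\Big)^{-1}. \tag{4.4}$$

*Proof* We omit the index $k$ from vectors and scalars and write $g_+=g_{k+1}$. Let $A=\delta\tilde B_k+\mu'I$. Then $B_{k+1}+\mu'I=A+yy^T/w$ and $As=\mu's$, and the eigenvalues of $A$ are at most $n+1$. Put $\langle v,z\rangle=v^TA^{-1}z$ and $|z|^2=\langle z,z\rangle$. For every vector $z$,

$$\|z\|\le\sqrt{n+1}\,|z|,\qquad |z^Ts|\le\sqrt{\mu'}\,\|s\|\,|z|. \tag{4.5}$$

For a positive definite matrix $X$, the cofactor formula gives

$$\det(Z_i^TXZ_i)=\det X\cdot\frac{g_i^TX^{-1}g_i}{\|g_i\|^2}.$$

Since $B_ks$ is parallel to $g$, we have $Z_k^T\tilde B_kZ_k=Z_k^TB_kZ_k$. Together with $\delta/\mu'\ge1/\mu$ this yields

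$$(\mu')^{n-1}P_k(\mu)\le\det(Z_k^TAZ_k)=\det A\,\frac{|g|^2}{\|g\|^2}.$$

The rank one formulas for the determinant and the inverse of $A+yy^T/w$ give

$$(\mu')^{n-1}P_{k+1}(\mu')=\frac{\det A}{\|g_+\|^2}\Big(|g_+|^2+\frac{|g_+|^2|y|^2-\langle g_+,y\rangle^2}{w}\Big).$$

Write $y=-bg+z$ with $\langle g,z\rangle=0$, so that $g_+=(1-b)g+z$. Then $|g_+|^2\ge(1-b)^2|g|^2$. The Gram determinant of $g_+$ and $y$ equals that of $g$ and $y$, which is $|g|^2|z|^2$. Consequently,

$$\frac{P_{k+1}(\mu')}{P_k(\mu)}\ge\frac{\|g\|^2}{\|g_+\|^2}\Big((1-b)^2+\frac{|z|^2}{w}\Big). \tag{4.6}$$

By (4.5) and the Cauchy–Schwarz inequality,

$$\|g_+\|^2\le\big(|1-b|\,\|g\|+\sqrt{n+1}\,|z|\big)^2\le\Big((1-b)^2+\frac{|z|^2}{w}\Big)\big(\|g\|^2+(n+1)w\big).$$

This proves (4.3).

Now let $\xi\le1/4$. Then $\|y\|^2\le w\le r^2\|g\|^2/4$. We have $y+rg=z+(r-b)g$ and $z^Ts=(r-b)t$, so (4.5) gives

$$\frac{r\|g\|}{2}\le\|y+rg\|\le|z|\Big(\sqrt{n+1}+\frac{\sqrt{\mu'}\,\|s\|\|g\|}{t}\Big).$$

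Squaring and using $rt=\tau$, we obtain

$$\frac{w}{|z|^2}\le8\Big((n+1)\xi+\frac{\mu'w\|s\|^2}{\tau^2}\Big).$$

With (4.6) this proves (4.4). ■

## 5. Convergence analysis

We first treat the weaker conclusion (1.3), for which no hypothesis on $\delta_k$ is needed.

**Theorem 5.1.** *Let $\{x_k\}$ be generated by DSBFGS, and put $\Gamma_k=(\gamma_0\cdots\gamma_{k-1})^{1/k}$.*

*(a) For every $k\ge1$,*

$$\min_{i<k}\|g_i\|^2\le\frac{\Delta_0}{\sigma(1-\rho)\,k\,\Gamma_k}. \tag{5.1}$$

*Moreover, (1.3) holds if $\sum\Gamma_k=\infty$. This is the case if $\gamma_k\ge m_k$ for all large $k$, where $\{m_k\}$ is positive and nonincreasing and $\sum m_k=\infty$.*

*(b) If $y_k\to0$ along a set of indices of positive upper density, then (1.3) holds.*

*(c) If (H) holds, then $\min_{i<k}\|g_i\|=O(k^{-a})$. In particular, (1.3) holds.*

*Proof* (a) We have $\xi_i\|g_i\|^2=t_i/(\gamma_ir_i)\le t_i/((1-\rho)\gamma_i)$. Proposition 4.1 therefore gives

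$$(1-\rho)\,\Gamma_k\min_{i<k}\|g_i\|^2\le(t_0\cdots t_{k-1})^{1/k}.$$

The mean inequality and (2.3) give (5.1). By Carleman's inequality [9], $\sum_k(t_0\cdots t_{k-1})^{1/k}\le e\sum_kt_k<\infty$. Hence $\sum\Gamma_k=\infty$ forces $\inf\|g_k\|=0$, which is (1.3) because no $g_k$ vanishes. In the last case of (a), there is $c>0$ with $\gamma_i\ge cm_i$ for all $i$, and so $\Gamma_k\ge cm_k$.

(b) Put $\eta_i=\|y_i\|/(r_i\|g_i\|)$. By (3.2) and (2.3),

$$\xi_i\le\eta_i^2+\frac{\kappa\eta_i}{1-\rho}+\frac{t_i}{(1-\rho)^2\|g_i\|^2}. \tag{5.2}$$

If $\inf\|g_i\|>0$, then $\xi_i$ is bounded and tends to zero along a set of positive upper density. The averages $k^{-1}\sum_{i<k}\log\xi_i$ are then unbounded below, contrary to Proposition 4.1.

(c) Let $C$ denote constants independent of $i$ and $k$. By (H), $\eta_i\le Ct_i^a/\|g_i\|$. Also $t_i\le Ct_i^{2a}$, because $t_i$ is bounded. Put

$$\theta=\Big(\frac1k\sum_{i<k}t_i\Big)^a\Big/\min_{i<k}\|g_i\|.$$

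Proposition 4.1, the mean inequality, (5.2) and the concavity of $t^a$ and $t^{2a}$ give

$$1\le\frac1k\sum_{i<k}\xi_i\le C(\theta+\theta^2).$$

Thus $\theta$ is bounded away from zero, and (2.3) completes the proof. ■

For $\gamma_k\ge m$, the bound (5.1) is the counterpart of the bound of [7] for standard BFGS. The divergence condition in (a) resembles Powell's condition for trust region methods [17]. Part (b) parallels the behavior of the Polak–Ribière method when its steps are small [8].

**Remark 5.1.** By (b), the iterates never converge to a nonstationary point. Part (b) also gives (1.4) when $f$ is convex, without any Lipschitz condition. In that case $0\le f_{k+1}-f_k-g_k^Ts_k\le t_k\to0$. So at any cluster point $(x,x')$ of $(x_k,x_{k+1})$, both $x$ and $x'$ minimize $z\mapsto f(z)-\nabla f(x)^Tz$, and $\nabla f(x')=\nabla f(x)$. Hence $y_k\to0$, some cluster point is a minimizer, and by monotonicity of $f_k$ all cluster points are minimizers.

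We now turn to (1.4). In the next three propositions (H) is assumed. Put

$$u_i=\Big(\frac{\tau_i}{2GD}\Big)^a\in(0,1].$$

For $\varepsilon>0$, an *$\varepsilon$-block* is a nonempty set $J=\{j,\dots,l-1\}$ such that $\|g_i\|\ge\varepsilon$ for all $i\in J$. With a block we associate

$$U=\sum_{i\in J}u_i,\qquad \Lambda=\max_{j\le i\le l}\log\frac1{\delta_i\cdots\delta_{l-1}},\qquad L=\frac a2\log\frac1{\Delta_j},$$

where the empty product is 1. Note that $L\to\infty$ as $j\to\infty$.

The letter $C$ denotes positive constants that may depend on the run and on $\varepsilon$, but not on the block or on the variables $\chi$ and $W$ below. The constants $K,K_1,K_2,K_3$ are also independent of $\varepsilon$. A threshold implied by "$j$ is large" may depend on $\varepsilon$, but not on $l$.

For $i\in J$, conditions (H), (3.2) and (2.3) give

$$\|y_i\|\le Cu_i,\qquad w_i\le Cu_i,\qquad \xi_i\le Cu_i. \tag{5.3}$$

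They also give $\xi_i\le Cu_i/r_i^2\le Ct_i^a\le C\Delta_j^a=Ce^{-2L}$. Hence

$$\xi_i\le e^{-L}\le\tfrac14\quad\text{for all }i\in J,\text{ when }j\text{ is large}. \tag{5.4}$$

Finally, by (2.4),

$$(n-1)\Lambda\le\sum_{i\in J}\frac{\|y_i\|^2}{w_i}\le|J|. \tag{5.5}$$

**Proposition 5.1.** *Let $J$ be an $\varepsilon$-block, $0<\chi\le1/4$ and $0<W\le1$. Let $N$ be the number of indices $i\in J$ with $\xi_i\le\chi$ and $u_i\ge W$. Then*

$$N\Big(\log\frac1\chi-C\Big)\le(n-1)\Big(\log\frac1\chi+\frac2a\log\frac1W+\Lambda\Big)+C(1+U). \tag{5.6}$$

*Proof* Put $\mu=\chi W^{2/a}$, $\mu_j=\mu$ and $\mu_{i+1}=\min\{\mu,\delta_i\mu_i\}$. By induction, $\mu_l=\mu e^{-\Lambda}$. Proposition 4.2 applies to each ratio $P_{i+1}(\mu_{i+1})/P_i(\mu_i)$ with $i\in J$.

By (4.3) and (5.3), every such ratio is at least $e^{-Cu_i}$. If $i$ is one of the $N$ counted indices, then

$$\frac{\mu_{i+1}w_i\|s_i\|^2}{\tau_i^2}\le C\mu\,u_i^{-2/a}\le C\chi.$$

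Since $\|g_i\|/\|g_{i+1}\|\ge\varepsilon/G$, inequality (4.4) shows that this ratio is at least $1/(C\chi)$. Multiplying the ratios and using (4.2) at both ends, we get

$$N\log\frac1{C\chi}-CU\le(n-1)\log\frac{n+1}{\mu_l}.$$

This is (5.6). ■

The term $\Lambda$ measures the shrinkage caused by the factors $\delta_k$. The next proposition allows us to control it under a Łojasiewicz inequality.

**Proposition 5.2.** *Suppose that there are $c,\nu>0$ such that*

$$\|g_k\|\ge c\,\Delta_k^\nu\quad\text{for all }k. \tag{5.7}$$

*Then there is an integer $K_1$, depending only on $n$, $a$ and $\nu$, such that every $\varepsilon$-block with $j$ large satisfies $|J|\le K_1L$.*

*Proof* By (5.7) and Theorem 5.1(c), $c\Delta_j^\nu\le\min_{i<j}\|g_i\|\le Cj^{-a}$. Thus $j\le C\Delta_j^{-\nu/a}$. For $i<j$ we have $\xi_i\le C/\|g_i\|^2\le C\Delta_j^{-2\nu}$, because $w_i$ is bounded. Proposition 4.1 gives, for large $j$,

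$$\log\frac1{\det B_j}\le j\log\big(C\Delta_j^{-2\nu}\big)\le\Delta_j^{-1-\nu/a}=e^{K_2L},\qquad K_2=\frac{2(a+\nu)}{a^2}.$$

For $i\in J$, (4.1) gives $\xi_j\cdots\xi_i\ge\det B_j$. All these factors are at most 1 by (5.4), so $\xi_i\ge\det B_j$. Therefore

$$L\le\log(1/\xi_i)\le e^{K_2L}.$$

Split $J$ into the sets

$$J_h=\{i\in J:2^hL\le\log(1/\xi_i)<2^{h+1}L\},\qquad h=0,1,\dots$$

For $L\ge1$, at most $2K_2L+1$ of them are nonempty. Fix $h$ and let $\chi=\exp(-2^hL)$. If $i\in J_h$ and $j$ is large, then $\xi_i\le\chi$ and, by (5.3), $u_i\ge\chi^2/C\ge\chi^3$. Apply (5.6) with $W=\chi^3$, using (5.5) and $U\le|J|$. For large $j$, uniformly in $h$, we obtain

$$|J_h|\le K_3+\frac{C|J|}{2^hL},\qquad K_3=2(n-1)\Big(1+\frac6a\Big).$$

Summing over the nonempty sets gives $|J|\le K_3(2K_2L+1)+2C|J|/L$. Hence $|J|\le2K_3(2K_2+1)L$ for large $j$. ■

**Proposition 5.3.** *Suppose that at least one of the following conditions holds:*

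*(i) $\inf_{j\le k}\delta_j\cdots\delta_k>0$;*

*(ii) $\kappa>0$ in (3.1);*

*(iii) inequality (5.7) holds for some $c,\nu>0$.*

*Then there is an integer $K$, independent of $\varepsilon$, with the following property. From every $\varepsilon$-block with $j$ large one can remove at most $K$ indices so that the sum of $\|y_i\|$ over the remaining indices is at most $\varepsilon$.*

*Proof* In case (i), $\Lambda\le C$. In case (ii), $\|y_i\|^2/w_i\le\|y_i\|/(\kappa\|g_i\|)\le Cu_i$, so $\Lambda\le CU$ by (5.5). In case (iii), $(n-1)\Lambda\le K_1L$ by (5.5) and Proposition 5.2. Taking $K_1=0$ in the first two cases, we always have

$$(n-1)\Lambda\le K_1L+C(1+U)$$

for large $j$.

Let $K=n-1+K_1$, and let $N(W)$ be the number of $i\in J$ with $u_i\ge W$. By (5.4) we may apply (5.6) with $\chi=e^{-L}$ and $N=N(W)$. This gives

$$N(W)(L-C)\le KL+C\big(1+U+\log(1/W)\big).$$

Hence, for large $j$ and all $W\in(0,1]$,

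$$\max\{N(W)-K,0\}\le\frac CL\Big(1+U+\log\frac1W\Big).$$

Remove from $J$ the $K$ indices with the largest $u_i$, or all indices if $|J|\le K$. Let $U'$ be the sum of the remaining $u_i$. Then $U'$ is the integral of the left side over $0<W\le1$, and $U\le K+U'$. Therefore

$$U'\le\frac CL(2+K+U').$$

So $U'\to0$ as $j\to\infty$, uniformly in $l$. The assertion follows from $\|y_i\|\le Cu_i$. ■

**Theorem 5.2.** *Let $n\ge2$ and let $f\in C^1(R^n)$ have a bounded level set $S$. Let $\{x_k\}$ be generated by DSBFGS with any Wolfe steps. Suppose that (H) holds, together with at least one of the conditions (i), (ii), (iii) of Proposition 5.3. Then*

$$\lim_{k\to\infty}\|g_k\|=0,$$

*and every cluster point of $\{x_k\}$ is stationary. In particular, this holds under the hypotheses (1.5).*

*Proof* Fix $\varepsilon>0$ and define

$$z_0=2\varepsilon,\qquad z_{h+1}=z_h+M(2Dz_h)^a+\varepsilon.$$

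Let $j$ be so large that Proposition 5.3 applies and $t_i\le D\varepsilon$ for all $i\ge j$. We show that $\|g_j\|\le z_K$.

This is clear if $\|g_j\|<\varepsilon$. Otherwise, by Theorem 5.1(c), there is a first index $l>j$ with $\|g_l\|<\varepsilon$, and $J=\{j,\dots,l-1\}$ is an $\varepsilon$-block. Call the indices removed in Proposition 5.3 exceptional.

If $i\ge j$ and $\|g_{i+1}\|\le z_h$, then $\tau_i=t_i+g_{i+1}^Ts_i\le2Dz_h$. By (H),

$$\|g_i\|\le z_h+M(2Dz_h)^a. \tag{5.8}$$

Now pass through the block backwards, starting from $\|g_l\|<\varepsilon$. The nonexceptional steps change the gradient by at most $\varepsilon$ in total, and (5.8) controls each exceptional step. By induction, the gradient norm is at most $z_h$ as long as at most $h$ exceptional indices have been passed. Hence $\|g_j\|\le z_K$.

We have proved that $\limsup\|g_j\|\le z_K$. Since $K$ does not depend on $\varepsilon$, $z_K\to0$ as $\varepsilon\to0$, and (1.4) follows. Finally, (1.5) implies both (H) and (i). ■

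**Corollary 5.1.** *Let $f$ be real analytic with $S$ bounded, and let $\kappa\ge0$.*

*(a) For arbitrary Wolfe steps, (H) implies (1.4). In particular, $\inf\gamma_k>0$ implies (1.4).*

*(b) If the Wolfe steps satisfy (3.3), then (1.4) holds with no further assumption, and $\min_{i<k}\|g_i\|=O(k^{-1/p})$ for some integer $p\ge2$. For a polynomial one may take $p=\deg f$.*

*Proof* By the Łojasiewicz gradient inequality [11], each point $\bar x$ has a neighborhood on which $\|\nabla f(x)\|\ge c|f(x)-f(\bar x)|$ for some $c>0$. The set of cluster points of $\{x_k\}$ is compact, and $f=\lim f_k$ on it. Finitely many of these neighborhoods cover it, and together they contain all but finitely many iterates. Since no $g_k$ vanishes, (5.7) holds with $\nu=1$. Theorem 5.2 gives (a). Part (b) follows from (a), Proposition 3.1 and Theorem 5.1(c). ■

## 6. Sharpness of the conditions

In two variables, the equation $g_{k+1}^Ts_k=0$ determines the next search direction independently of the scaling parameters. This mechanism underlies the counterexamples of Powell [16], Dai [5] and Diao [6]. The example below uses it to combine a bounded level set and arbitrary Wolfe constants with a prescribed slow decay of $\gamma_k$.

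**Theorem 6.1.** *Let $n\ge2$, $0<\sigma<\rho<1$ and $\kappa\ge0$. Let $\{m_k\}$ be positive and nonincreasing, with $\sum m_k<\infty$. Then there are a coercive function $f\in C^1(R^n)$ and a run of DSBFGS with Wolfe steps such that $\gamma_k\ge m_k$ for all large $k$ and $\inf\|g_k\|>0$. If the requirement $\gamma_k\ge m_k$ is dropped, $f$ can be taken in $C^\infty(R^n)$.*

*Proof* It suffices to treat $n=2$. For larger $n$, add the squares of the other variables and start in the original plane, which is invariant under every $B_k$. We number the iterates from $-1$. This shift is harmless because $\{m_k\}$ is nonincreasing.

*Step 1: scalar sequences.* For the $C^1$ example, put

$$\pi_j=E\sum_{i\ge1}(m_i-m_{i+1})\Big(\frac{2i}{i+j}\Big)^2,\qquad j\ge0,$$

where $E>0$ is chosen later. Then $\pi_j\ge Em_j$ for $j\ge1$, and

$$\sum_j\pi_j\le8E\sum_i m_i,\qquad \Big(\frac{j+1}{j+2}\Big)^2\le\frac{\pi_{j+1}}{\pi_j}\le1.$$

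For the $C^\infty$ example, put $\pi_j=E(3/4)^j$.

Define $\lambda_j\in(0,1/2)$ by $\lambda_j/(1-\lambda_j)^2=\pi_{j+1}/\pi_j$. These numbers do not depend on $E$. They tend to $\lambda=(3-\sqrt5)/2$ in the first case and equal $\lambda=1/3$ in the second. Set

$$h_{2j}=1,\qquad h_{2j+1}=\lambda_j,\qquad p_0=-\pi_0,\qquad p_{k+1}=\frac{h_kp_k}{h_{k+1}-h_k}.$$

Then $|p_{2j}|=\pi_j$ and $|p_{2j+1}|=\pi_j/(1-\lambda_j)$. The signs of $p_k$ repeat the pattern $-,+,+,-$. Put

$$R_k=\sum_{i\ge k}|p_i|\quad(k\ge0),\qquad c_k=-\sum_{i>k}p_i\quad(k\ge-1).$$

*Step 2: the orbit.* Let $\bar v_k$ repeat the pattern $0,1,0,-1$. Let $v_k=\bar v_k+o_k$, where $o_k=\frac14\sqrt{R_k/R_0}$ in the first case and $o_k=1/(k+4)$ in the second. The differences $v_{k+1}-v_k$ have moduli in $[3/4,5/4]$, and their signs are opposite to those of $p_k$. For $k\ge0$ prescribe

$$x_k=(v_k,z_k),\qquad z_k=\sum_{i\ge k}p_i(v_i-v_k),\qquad g_k=h_k(-c_{k-1},1),\qquad f_k=\sum_{i\ge k}t_i,$$

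where $t_i=-h_ip_i(v_{i+1}-v_i)>0$. Then $s_k=(v_{k+1}-v_k)(1,c_k)$. Using $c_k-c_{k-1}=p_k$ and the recurrence for $p_k$, we find

$$g_k^Ts_k=f_{k+1}-f_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0. \tag{6.1}$$

For all but at most one value of $E$ we have $1+c_{-1}c_0\ne0$. For such $E$ put

$$g_{-1}=\frac{p_0}{1+c_{-1}c_0}(1,c_{-1}),\qquad x_{-1}=x_0+\alpha g_{-1},\qquad f_{-1}=f_0+\alpha\|g_{-1}\|^2.$$

Here $\alpha>0$ is so large that the first coordinate of $x_{-1}$ has modulus greater than 2. Then (6.1) holds for $k=-1$ too, and $s_{-1}$ is a steepest descent step.

Suppose that $f$ has these values and gradients. By (6.1), every step satisfies (1.2). Moreover, $B_{k+1}s_k=\gamma_ky_k$ gives

$$y_k^Td_{k+1}=-s_k^Tg_{k+1}/\gamma_k=0.$$

Thus $d_{k+1}$ and $s_{k+1}$ are descent directions orthogonal to the same nonzero vector in the plane, so they are positive multiples of each other. By induction, $\{x_k\}$ is a run of DSBFGS. Clearly $\inf\|g_k\|>0$.

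For large $k$ we have $\|g_k\|\le2$ and $h_k\ge1/4$. Hence $\gamma_k\ge c\,\pi_{\lfloor k/2\rfloor}$ for large $k$, with $c>0$ depending only on $\kappa$. In the first case, a choice $E\ge1/c$ gives $\gamma_k\ge m_k$ for large $k$.

*Step 3: interpolation.* We use Whitney's extension theorem [19] in the following form. Continuous data $(f,g)$ on a compact set extend to a $C^1$ function with gradient $g$ if

$$f(x')-f(x)-g(x)^T(x'-x)=o(\|x'-x\|)$$

uniformly on that set.

In the first case, adjoin to the orbit its limit points $(0,0)$ and $(\pm1,0)$. Give them the value 0 and the gradients $(0,1)$ and $(0,\lambda)$, respectively. The data are then continuous. Let $0\le k<l\le\infty$ with $\bar v_k=\bar v_l$, where $l=\infty$ denotes the corresponding limit point and $R_\infty=0$. The definitions give

$$R_k-R_l\le8\sqrt{R_0R_k}\,|v_k-v_l|,\qquad |f_k-f_l|\le\tfrac54(R_k-R_l),$$

$$|z_k-z_l|\le3(R_k-R_l)+R_k|v_k-v_l|.$$

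The first components of $g_k$ and $g_l$ have modulus at most $R_k$, and the second components are at most 1. Hence the Whitney remainder, in either order, is $O(\sqrt{R_k})\,|v_k-v_l|$. Each iterate is an isolated point of the set, so sufficiently close pairs are of this form with $k$ arbitrarily large. Thus a $C^1$ extension exists.

In the second case, choose a smooth function $H$ equal to 1 for $|v|\le1/3$ and to $1/3$ for $|v|\ge2/3$. We seek $f(v,z)=zH(v)+\psi(v)$, where

$$\psi(v_k)=f_k-h_kz_k,\qquad \psi'(v_k)=-h_kc_{k-1}\qquad(k\ge0).$$

These data decay exponentially, while the intervals $|v-v_k|<\frac12(k+5)^{-2}$ are disjoint. On each interval, take the affine function with the prescribed data times a rescaled copy of a fixed smooth cutoff. The sum converges uniformly with all its derivatives and defines $\psi\in C^\infty$. One more local correction supplies the data at $x_{-1}$.

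In both cases, a smooth cutoff joins the function to $\|x\|^2$ outside a large disc and makes it coercive. ■

**Remark 6.1.** Condition (H) cannot be omitted from any case of Theorem 5.2. The example allows $\kappa>0$, and it satisfies (iii) trivially. It also satisfies (i) when $n=2$ and $\kappa=0$. Indeed, for large $k$ we then have $w_k=\|y_k\|^2$ and

$$B_{k+1}=\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}+\frac{y_ky_k^T}{\|y_k\|^2}.$$

This gives $q_{k+1}=\|g_{k+1}\|^2/g_{k+1}^TB_{k+1}^{-1}g_{k+1}=1$ and $\delta_{k+1}=1$.

## 7. Conclusions

For $C^1$ functions with a bounded level set, the hypotheses used in [1] to prove $\liminf\|g_k\|=0$ already imply $\lim\|g_k\|=0$. The lower bound on $\gamma_k$ can be weakened to (H). Under (H), the hypothesis on the products of the $\delta_k$ can be dropped if $\kappa>0$ or if $f$ is real analytic. For real analytic functions, the stepsize rule (3.3) makes (H) automatic. For the conclusion $\liminf\|g_k\|=0$, Theorems 5.1 and 6.1 show that a nonincreasing lower bound $m_k$ on $\gamma_k$ is sufficient in the $C^1$ class exactly when $\sum m_k=\infty$.

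Three questions are left open. We do not know whether (H) alone gives (1.4) for a general $C^1$ function when $\kappa=0$. We have not shown that the threshold $\sum m_k=\infty$ remains exact for smoother functions. Finally, the rule (3.3) involves a maximum over an interval, and we have not bounded the number of evaluations needed to satisfy it.
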